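# A Short Proof of Graceful Safety, with a Corrected Convergence Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the second-order graceful safety theorem of Moon, Orosz, and Fathy, in corrected form. That theorem asserts that a stiffening barrier constraint keeps a safety measure $h$ above the catastrophic level $-1$ and drives it to $0$. We prove the first assertion for every positive damping ratio and every initial velocity, for as long as the solution exists. The second assertion is false as stated. We prove that, for a solution defined for all time, it holds exactly when $\limsup_{t\to\infty}h\le 0$. For such solutions we also prove that $\liminf_{t\to\infty}h\ge 0$ whenever the damping ratio is at least 1, and that this threshold is sharp. The proof uses an integrating factor and the divergence of $\int_0^1 \mathrm{d}s/s$. It needs no Lyapunov function, stability theorem, or invariance principle.

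**Key words:** Control barrier functions, graceful safety control, differential inequalities, collision avoidance

## 1 Introduction

This paper revisits the question of why a *graceful* safety controller prevents catastrophe. Such a controller protects two nested sets. A vehicle, for example, should keep a comfortable distance from an obstacle, and should still avoid contact once that distance is lost. Moon, Orosz, and Fathy [4] encode both requirements in one control barrier function (CBF) constraint, which contains a term that blows up at contact. Their main result, [4, Theorem 5], concerns systems of relative degree 2. It states that a trajectory starting between the two boundaries never reaches the catastrophic one and converges to the primary one.

Several lines of earlier work bear on this result. Zeroing and reciprocal CBFs are developed in [1], and a zeroing constraint is combined with a reciprocal term in [7]. Exponential and high-order CBFs split a higher-order constraint into a cascade of first-order inequalities [5, 8], and such cascades are used in [6] to prove that safe sets are attractive. Outside control, the role of a non-integrable repulsive singularity is classical from the work of Lazer and Solimini [3]. Collisions in singular flocking models are excluded in [2] by a contradiction at the first collision time. We borrow the cascade from the CBF literature, and the idea of integrating up to a supposed collision from the literature on singular equations.

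The only earlier proof of the theorem known to us is the one in [4]. It constructs a logarithmic energy whose kinetic term is switched by a step function, differentiates it for each sign of the velocity, and invokes Lyapunov's theorem. This has a clear mechanical meaning, but it has two limitations. First, the derivative of the energy vanishes whenever the velocity does, so convergence needs a further argument. Second, the computation applies only while the state is outside the primary safe set, and the convergence claim can fail once the state enters that set.

The goal of this paper is to replace the energy argument by two observations.

1. Damping limits the speed of approach. A collision at time $T$ would therefore require a repulsion of order at least $1/(T-t)$, whose impulse is infinite.
2. The graceful constraint implies its own linearization, which settles the long-time behavior.

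The first observation proves the failsafe claim in full. The convergence claim cannot be proved as printed, since it has counterexamples. The second observation proves it, for solutions defined for all time, under an added condition that is also necessary.

Section 2 fixes the setting, and Section 3 gives the counterexamples. Section 4 contains the theorems and their proofs, which do not depend on Section 3. Section 5 applies them to wall collision avoidance, and Section 6 concludes.

## 2 Mathematical Background

### 2.1 Graceful safety constraints

Consider a system $\dot{\mathbf x}=\mathbf f(\mathbf x,\mathbf u)$ with a scalar safety measure $h_g(\mathbf x)$. Following [4], define the primary safe set, the failsafe set, and the catastrophic set by

$$
S=\{h_g\ge 0\},\qquad D=\{-1<h_g<0\},\qquad C=\{h_g\le -1\},
$$

and write $\partial S=\{h_g=0\}$. Let $\mathbf x(t)$ be a closed-loop solution on $[0,\tau)$, where $0<\tau\le\infty$, and put $h(t)=h_g(\mathbf x(t))$. Unless indicated otherwise, limits are taken as $t\to\infty$.

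For relative degree 1, $h$ is continuously differentiable and the constraint is

$$
\dot h\ \ge\ -\beta\!\left(\frac{h}{1+h}\right), \tag{1}
$$

where $\beta:\mathbb R\to\mathbb R$ is strictly increasing and $\beta(0)=0$.

For relative degree 2, $h$ is twice continuously differentiable and the constraint [4, Eq. (42)] is

$$
\ddot h+c\dot h\ \ge\ -k\,\frac{h}{1+h}\ =\ \frac{k}{1+h}-k. \tag{2}
$$

Here $c=2\zeta\omega_{\mathrm n}$ and $k=\omega_{\mathrm n}^2$, with damping ratio $\zeta>0$ and natural frequency $\omega_{\mathrm n}>0$. (Theorem 5 of [4] refers to Eq. (43) there, which restates (42) with $\dot h_g$ misprinted for $\ddot h_g$ on the left.)

Each constraint is assumed only at times when $h>-1$. At those times,

$$
\frac{h}{1+h}=h-\frac{h^2}{1+h}\ \le\ h. \tag{3}
$$

### 2.2 The integrating factor

We use one textbook fact.

**Lemma 1.** *Let $z$ be continuously differentiable on $[0,T)$, and let $\gamma>0$.*

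*(i) If $\dot z+\gamma z\ge\gamma m$ and $z(0)\ge m$ for a constant $m$, then $z\ge m$.*

*(ii) If $T=\infty$ and $\liminf(\dot z+\gamma z)\ge0$, then $\liminf z\ge0$.*

*Proof.* The function $e^{\gamma t}(z-m)$ is nondecreasing on any interval where $\dot z+\gamma z\ge\gamma m$. This gives (i). In (ii), it applies from some time onward for each $m<0$, and gives $\liminf z\ge m$. ∎

## 3 Motivating examples

This section shows which convergence statements can be true. Both examples use the wall model of [4], scaled so that the position is $h$, the wall is at $-1$, and the primary boundary is at $0$. With a baseline input $u_{\mathrm d}$, the safety filter of [4] gives

$$
\ddot h=\max\{u_{\mathrm d},u_{\mathrm{sf}}\},\qquad u_{\mathrm{sf}}=-c\dot h-k\,\frac{h}{1+h}. \tag{4}
$$

Every solution of (4) satisfies (2). In both examples the feedback is locally Lipschitz on $\{h>-1\}$.

### 3.1 Example #1: no convergence to the primary boundary

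Take any $\zeta,\omega_{\mathrm n}>0$, and let $u_{\mathrm d}=0$. Along

$$
h(t)=-\frac12+\frac kc\,t
$$

we have $u_{\mathrm{sf}}=-k(1+2h)/(1+h)\le0$, so this function solves (4). It starts in $D$ and tends to $+\infty$. Hence the conclusion $\lim h=0$ of [4, Theorem 5] does not follow from its hypotheses.

Similarly, $h(t)=-\tfrac12+|\beta(-1)|\,t$ satisfies (1), because $h/(1+h)\ge-1$ along it. The first-order result [4, Theorem 4] therefore needs the same correction.

### 3.2 Example #2: recurring danger with an underdamped constraint

One might still expect $\liminf h\ge0$. This can fail for every $0<\zeta<1$. Choose $u_{\mathrm d}=c\dot h-kh/(1+h)$, so that (4) becomes

$$
\ddot h=c\,|\dot h|-k\,\frac{h}{1+h}. \tag{5}
$$

Write $\omega_{\mathrm n}h=\rho\cos\phi$ and $\dot h=\rho\sin\phi$. For $\dot h\le0$ and small $\rho>0$,

$$
\dot\phi=-\omega_{\mathrm n}(1+\zeta\sin2\phi)+O(\rho),\qquad \dot\rho=O(\rho).
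$$

Since $\zeta<1$, a solution released from rest at a sufficiently small $h>0$ completes a half turn in bounded time. It then comes to rest at a point of $D$.

Equation (5) has unique solutions and is unchanged by time reversal. The solution is therefore symmetric about both rest times, and so it is periodic. Starting the clock at the second rest time gives $\mathbf x(0)\in D$ and $\liminf h<0$.

## 4 Graceful safety control

This section proves the corrected guarantees. The first-order case is included for completeness and is not used in the second-order case.

### 4.1 First-order graceful safety guarantees

**Theorem 1.** *Let (1) hold, with $-1<h(0)<0$. Then $h\ge h(0)>-1$ on $[0,\tau)$. If $\tau=\infty$, then $\liminf h\ge0$, so $\lim h=0$ if and only if $\limsup h\le0$.*

*Proof.* Let $0<\varepsilon<1$. By (1) and (3), $\dot h\ge-\beta(-\varepsilon)>0$ whenever $-1<h\le-\varepsilon$. Thus $h$ never falls below the level $-\varepsilon$ after being at or above it. If $\tau=\infty$, it is at or above that level after a finite time. Taking $\varepsilon=-h(0)$ gives the first claim, and letting $\varepsilon\to0$ gives the second. ∎

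### 4.2 Second-order graceful safety guarantees

The main result is as follows.

**Theorem 2.** *Let (2) hold with $\zeta,\omega_{\mathrm n}>0$. Let $h(0)>-1$, and let $\dot h(0)$ be arbitrary.*

*(a) For every finite $T\in(0,\tau]$, we have $\inf_{[0,T)}h>-1$. In particular, $\mathbf x(t)\in S\cup D$ for all $t\in[0,\tau)$.*

*(b) If $\tau=\infty$, then $\lim h=0$ if and only if $\limsup h\le0$.*

*(c) If $\tau=\infty$ and $\zeta\ge1$, then $\liminf h\ge0$.*

*Proof.* If (a) fails, there is a finite $T\le\tau$ such that $h>-1$ on $[0,T)$ and $h(t_j)\to-1$ along some sequence $t_j\uparrow T$. On $[0,T)$, (2) gives $\ddot h+c\dot h\ge-k$. Lemma 1(i) then yields the speed limit

$$
\dot h\ge-M,\qquad M:=\max\{-\dot h(0),\,k/c\}>0. \tag{6}
$$

Integrating from $t$ to $t_j$ and letting $j\to\infty$ gives $0<1+h(t)\le M(T-t)$. So $h\to-1$ as $t\uparrow T$, and by (2),

$$
\frac{\mathrm d}{\mathrm dt}\big(\dot h+ch\big)\ \ge\ \frac{k}{M(T-t)}-k.
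$$

The integral of the right-hand side diverges at $T$, so $\dot h\to+\infty$ as $t\uparrow T$. Hence $h$ is increasing near $T$ and cannot tend to $-1$ from above. This contradiction proves (a).

For (b) and (c), choose $\gamma_1,\gamma_2>0$ with $\gamma_1+\gamma_2=c$ and $\gamma_1\gamma_2\le k$. When $\zeta\ge1$ we have $c^2\ge4k$, and we choose them with $\gamma_1\gamma_2=k$. By (2) and (3), the function $z=\dot h+\gamma_1h$ satisfies

$$
\dot z+\gamma_2z\ =\ \ddot h+c\dot h+\gamma_1\gamma_2h\ \ge\ -(k-\gamma_1\gamma_2)\,h. \tag{7}
$$

If $\limsup h\le0$, or if $\zeta\ge1$, the right-hand side has a nonnegative lower limit. Applying Lemma 1(ii) twice gives $\liminf z\ge0$ and then $\liminf h\ge0$. This proves (c) and the "if" part of (b). The "only if" part is immediate. ∎

**Remark:** Part (a) contains the failsafe claim of [4, Theorem 5], however often the state passes between $S$ and $D$. It does not assume that the input stays bounded near the wall, or that the solution extends to the supposed collision time.

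**Remark:** Part (b) gives the convergence claim of [4, Theorem 5] for exactly those trajectories for which it is true. These include all trajectories that remain in $D$ for all time, which is the case treated by the computation in [4]. Consequently, for every $\zeta>0$, a solution with $\tau=\infty$ that starts in $D$ either reaches $\partial S$ in finite time or has $\lim h=0$. Example #1 shows that the condition in (b) is not automatic. Example #2 shows that the threshold in (c) cannot be lowered.

**Remark:** The function $z$ is the usual exponential CBF [5]. It appears together with (3) in the proof of [4, Theorem 6], for $h\ge0$ and $\zeta>1$. The additional points here are that (3) also holds in $D$, and that the remainder kept in (7) lets the same cascade handle every $\zeta>0$.

**Remark:** Although Theorem 2 does not need it, the integration in part (a) also gives an explicit clearance that is uniform in time. If $\mathbf x(0)\in D$, then

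$$
1+h(t)\ \ge\ \big(1+h(0)\big)\,e^{-1-M^2/k}\qquad\text{for all }t\in[0,\tau). \tag{8}
$$

To see this, put $y=1+h$. It suffices to consider times $t$ with $y(t)=\min_{[0,t]}y<y(0)$, at which $\dot y(t)\le0$. Let $\ell=(y(0)-y(t))/M$, so that $\ell<1/M$. By (6), we have $\ell\le t$ and $y(t-s)\le y(t)+Ms$ for $0\le s\le\ell$. Integrating (2) over $[t-\ell,t]$ gives

$$
M\ \ge\ \big[\dot y+cy\big]_{t-\ell}^{t}\ \ge\ \int_0^{\ell}\frac{k\,\mathrm ds}{y(t)+Ms}-k\ell\ \ge\ \frac kM\left(\ln\frac{y(0)}{y(t)}-1\right),
$$

which rearranges to (8).

## 5 Application – Wall Collision Avoidance

Parts (b) and (c) of Theorem 2 require $\tau=\infty$. For the second-order wall scenario simulated in [4], this follows from part (a). In scaled coordinates, that scenario is (4) with the baseline input

$$
u_{\mathrm d}=-k_1(h-h_{\mathrm d})-k_2\dot h,
$$

where $k_1$, $k_2$, and the target $h_{\mathrm d}$ are constants.

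Suppose that a maximal solution with $h(0)>-1$ had $\tau<\infty$. By Theorem 2(a), $1/(1+h)$ would be bounded on $[0,\tau)$, so $|\ddot h|\le K(1+|h|+|\dot h|)$ for some constant $K$. Grönwall's inequality would then keep $(h,\dot h)$ in a compact subset of $\{h>-1\}$, contradicting maximality.

Thus, with the input unconstrained as in [4], the motion exists for all time and avoids the wall for every initial velocity and every $\zeta>0$. For $\zeta\ge1$, which includes the overdamped case simulated in [4], the violation $\max\{-h,0\}$ of the safe distance also tends to zero.

## 6 Conclusion

The failsafe guarantee of second-order graceful safety control follows from a speed limit and one divergent integral, and holds throughout the interval of existence. The long-time behavior follows from two uses of an integrating factor. Convergence to the primary boundary does not hold unconditionally. For solutions defined for all time, it holds exactly when $\limsup h\le0$. The weaker property $\liminf h\ge0$ is guaranteed for all such solutions exactly when $\zeta\ge1$. Since the proof needs no energy function, it may also be useful for the higher relative degrees left open in [4].

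## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8):3861–3876, 2017.

[2] J. A. Carrillo, Y.-P. Choi, P. B. Mucha, and J. Peszek. Sharp conditions to avoid collisions in singular Cucker–Smale interactions. arXiv:1609.03447, 2016.

[3] A. C. Lazer and S. Solimini. On periodic solutions of nonlinear differential equations with singularities. *Proceedings of the American Mathematical Society*, 99:109–114, 1987.

[4] Y. Moon, G. Orosz, and H. K. Fathy. Designing barrier functions for graceful safety control. arXiv:2603.03497, 2026.

[5] Q. Nguyen and K. Sreenath. Exponential control barrier functions for enforcing high relative-degree safety-critical constraints. In *American Control Conference*, pages 322–328, 2016.

[6] X. Tan, W. Shaw Cortez, and D. V. Dimarogonas. High-order barrier functions: robustness, safety and performance-critical control. arXiv:2104.00101, 2021.

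[7] X. Wang, Z. Guo, J. Guo, J. Yang, and Y. Yan. Enhancing robustness of control barrier function: a reciprocal resistance-based approach. arXiv:2507.18888, 2025.

[8] W. Xiao and C. Belta. Control barrier functions for systems with high relative degree. arXiv:1903.04706, 2019.
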